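\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{lm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}
\title{Sorting on a Tree with at Most One Wasted Swap per Edge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the similarity distance between rankings: the least cost of sorting a permutation of the vertices of a positively weighted tree, when a transposition costs the distance between its two elements. Half of the displacement of the permutation is a lower bound, and we ask how much excess over this bound can accumulate. We show that on every tree, every permutation has a sorting in which no edge is crossed in the wrong direction more than once. The excess is at most the weight of the tree minus its diameter, and the coefficient of the weight cannot be reduced. We also find, for each tree, the largest ratio of the distance to the lower bound over all weights and permutations. It equals $(3\lambda-5)/(2\lambda-3)$, where $\lambda$ is the largest number of leaves of a subtree of maximum degree at most three. This yields a quadratic-time $3/2$-approximation algorithm for all trees, with ratio $4/3$ on stars with any number of branches.

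\smallskip\noindent\textbf{Keywords: }Displacement, permutations, similarity distance, tree metrics
\end{abstract}

\section{Introduction}

When two rankings are compared, it often matters which candidates have changed places. An exchange of two politicians from one party, or of two genes from one family, is a smaller disagreement than an exchange of unrelated candidates. Such relations are commonly recorded in a tree. The \emph{similarity distance} of Farnoud, Su, Puleo and Milenkovic~\cite{FSPM} takes the candidates to be the vertices of an edge-weighted tree $G$, and charges for a transposition $(a\,b)$ the weight $\varphi(a,b)$ of the path from $a$ to $b$. Comparing two rankings then amounts to finding the least cost $\delta(\pi)$ of sorting a permutation $\pi$.

A much simpler quantity is the \emph{displacement} $D(\pi)=\sum_v\varphi(v,\pi(v))$, a weighted form of Spearman's footrule~\cite{DG}. For any metric one has $\frac12D\le\delta\le D$, and on a path the lower bound is exact~\cite{FM,FMT}. For the path with unit weights this is also the formula for the depth of a permutation~\cite{PT}; see~\cite{LT} for analogues in other Coxeter groups. On a Y-tree, which has three branches meeting at a central vertex, the lower bound can fail. It is shown in~\cite{FSPM} that a cycle which avoids the center and is unbalanced between the branches pays a surcharge equal to its distance from the center, and that sorting the cycles one at a time gives $\delta\le\frac23D$. Other trees, including stars with four branches, are left aside there. To our knowledge, the factor $2$ valid for all metrics has remained the best guarantee for general trees.

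We ask whether these surcharges accumulate. As an example, take a Y-tree whose branches each have $k$ edges of weight one, and rotate the branches. The permutation has $k$ unbalanced cycles, and their surcharges add up to $1+2+\dots+k$. Merging cycles may help, as observed in~\cite{FSPM}. In a general tree, however, the same elements take part in imbalances at many branching vertices, and each vertex can hold only one element at a time. How large can the \emph{gap}
\[
\gamma(\pi)=\delta(\pi)-\tfrac12D(\pi)
\]
become?

We give two sharp answers. The first is that the gap is bounded by the total weight $W(G)$ of the tree, however many elements have to cross each edge:
\begin{equation}\label{eq:add}
0\le\gamma(\pi)\le W(G)-\diam(G).
\end{equation}
For comparison, $D(\pi)$ can be of order $nW(G)$ on a tree with $n$ vertices. The bound comes from a sorting that does not depend on the weights once a longest path is chosen. It wastes at most one swap on each edge, and none on that path (Theorem~\ref{thm:add}). No bound $\gamma\le cW$ with $c<1$ holds for all trees (Theorem~\ref{thm:tight}).

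The second answer is relative to the displacement. Let $\lambda=\lambda(G)$ be the largest number of leaves of a subtree of $G$ of maximum degree at most three. Then
\begin{equation}\label{eq:mult}
\delta(\pi)\le\frac{3\lambda-5}{2\lambda-3}\cdot\frac{D(\pi)}2,
\end{equation}
and every tree has weights and a cycle for which equality holds (Theorem~\ref{thm:mult}). The known constants $1$ and $4/3$ are thus the first terms of a sequence $1,\frac43,\frac75,\frac{10}7,\dots$ with limit $\frac32$. The proof gives a quadratic-time algorithm with this approximation ratio.

Some of our tools have precedents. One reduction in the proof of~\eqref{eq:mult} is the splitting of a cycle used in~\cite{FSPM}, and the count in Lemma~\ref{lem:contour} is akin to the bound on the loss of a Steiner tree~\cite{KZ}. The two moves behind~\eqref{eq:add} are modeled on the ``happy swaps'' and ``shoves'' of Akers and Krishnamurthy~\cite{AK}, so named in~\cite{Bin}. In that setting only adjacent vertices may be swapped, and~\eqref{eq:add} fails already for the reversal of a path. Our new ingredient is a rule that keeps a shoved element out of the way until no other element needs the edge.

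Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:cycle} proves~\eqref{eq:mult} by an analysis of single cycles. Section~\ref{sec:gen} treats all cycles together, proves~\eqref{eq:add} and its tightness, and draws consequences for rank aggregation. Section~\ref{sec:con} closes with two questions.

\section{Mathematical Preliminaries}\label{sec:pre}

Let $G$ be a tree on the vertex set $[n]$, $n\ge2$, with a weight $w(f)>0$ on each edge $f$. The total weight of a subgraph $C$ is $W(C)$, and $\diam(G)=\max_{a,b}\varphi(a,b)$. Permutations are multiplied from right to left, $e$ is the identity, and $\supp(\pi)$ is the set of points moved by $\pi$. A \emph{sorting} of $\pi$ is a sequence $T=(\tau_1,\dots,\tau_k)$ of transpositions $\tau_j=(a_j\,b_j)$ with $\pi\tau_1\cdots\tau_k=e$. Its cost is $\wt(T)=\sum_j\varphi(a_j,b_j)$, and $\delta(\pi)$ is the least cost of a sorting. The similarity distance between two rankings is $d(\pi,\sigma)=\delta(\sigma^{-1}\pi)$.

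We picture $\pi$ by placing a \emph{token} $\pi(v)$ on each vertex $v$. The \emph{home} of token $x$ is vertex $x$, and its \emph{route} is the directed path from its initial vertex to its home. Right multiplication by $(a\,b)$ swaps the tokens at $a$ and $b$. Applied to any placement of tokens, a sorting of $\sigma$ carries the token at $v$ to $\sigma(v)$, for every $v$. In particular, a sorting of $\pi''$ followed by a sorting of $\pi'$ is a sorting of $\pi'\pi''$.

In the swap $(a\,b)$, both tokens \emph{cross} every edge of the $a,b$-path. A crossing is \emph{backward} if the token leaves the side of the edge that contains its home, and \emph{forward} otherwise. Let $b_f(T)$ be the number of backward crossings of $f$ in $T$. Let $N_f(\pi)$ be the number of routes that use $f$ in a given direction. This number is the same for both directions, so $\frac12D(\pi)=\sum_fw(f)N_f(\pi)$. The next lemma is an edge-by-edge form of~\cite[Lemma~3]{FSPM}. It shows that $b_f(T)$ counts the swaps wasted on $f$.

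\begin{lm}\label{lem:count}
In a sorting $T$ of $\pi$, exactly $N_f(\pi)+b_f(T)$ swaps use the edge $f$. Hence
\[
\wt(T)=\tfrac12D(\pi)+\sum_fw(f)\,b_f(T).
\]
\end{lm}
\begin{proof}
The number of tokens that $f$ separates from their homes goes from $2N_f(\pi)$ to $0$. A backward crossing raises it by one and a forward crossing lowers it by one. So $f$ is crossed $2N_f(\pi)+2b_f(T)$ times, twice by each swap that uses it.
\end{proof}

A subtree $C$ with at least one edge is \emph{subcubic} if its degrees are at most three. Its \emph{nodes} are its vertices of degree one or three, and they divide $C$ into paths called \emph{segments}. If $C$ has $k$ leaves, it has $2k-2$ nodes and $2k-3$ segments. Thus $\lambda(G)$ is the largest number of leaves of a subcubic subtree. It equals $2$ for a path, and $3$ for a \emph{star}, that is, a tree with exactly one vertex of degree at least three. We write
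\[
\rho(k)=\frac{3k-5}{2k-3},
\]
which is increasing for $k\ge2$.

A \emph{contour cycle} of a subcubic subtree $C$ is a cycle $\kappa$ whose support is the set of leaves of $C$, and which has $N_f(\kappa)=1$ for every edge $f$ of $C$. One is obtained by listing the leaves in their order around a plane drawing. Contour cycles are unbalanced at every branching vertex, in the following sense.

\begin{lm}\label{lem:turn}
Let $\kappa$ be a contour cycle of $C$, and let $x$ have degree three in $C$. Then some route of $\kappa$ passes through $x$. If a route enters $x$ by $f$ and leaves by $f'$, then no route enters $x$ by $f'$ and leaves by $f$.
\end{lm}
\begin{proof}
Each of the three edges at $x$ carries one route into $x$ and one route out of $x$, and none of these routes starts or ends at $x$. Sending entry edges to exit edges gives a permutation of three objects without fixed points, which must be a $3$-cycle.
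\end{proof}

\section{Similarity Distances on Trees: The Single Cycle Case}\label{sec:cycle}

We first treat contour cycles. We then show that every other cycle breaks into shorter cycles without any increase in displacement. For a cycle $\pi$, let $G_\pi$ be the smallest subtree containing $\supp(\pi)$. All leaves of $G_\pi$ lie in $\supp(\pi)$.

\subsection{Case 1: Contour cycles}

\begin{lm}\label{lem:contour}
Let $\kappa$ be a contour cycle of a subcubic subtree $C$ with $k$ leaves. Then $\kappa$ has a sorting of cost at most $\rho(k)W(C)=\rho(k)\cdot\frac12D(\kappa)$ in which every swap is between the two ends of a segment of $C$.
\end{lm}
\begin{proof}
We show by induction on $k$ that for any segment $S$ there is such a sorting of cost at most $\frac32W(C)-\frac12W(S)$. The lemma follows by choosing $S$ with $W(S)\ge W(C)/(2k-3)$. For $k=2$, a single swap suffices.

Let $k\ge3$, and let $x$ be a node of degree three farthest from $S$. The two segments at $x$ that lead away from $S$ end in leaves $y$ and $z$. Exactly one route leaves $\{y,z\}$, so we may assume that $\kappa$ contains $p\to y\to z\to q$, where possibly $p=q$. Delete these two segments, keeping $x$, and replace $p\to y\to z\to q$ by $p\to x\to q$. This gives a contour cycle of a subcubic subtree with $k-1$ leaves that still has $S$ as a segment. Let $T'$ be the sorting provided by the induction hypothesis. Each of the sequences
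\[
(x\,z),\ T',\ (x\,y),\ (x\,z)\qquad\text{and}\qquad (x\,y),\ (x\,z),\ T',\ (x\,y)
\]
sorts $\kappa$. Indeed, in both of them vertex $x$ holds token $q$ just before $T'$ and token $y$ just after it, and the remaining swaps send $x$, $y$ and $z$ home. The cheaper sequence adds at most $\frac32(\varphi(x,y)+\varphi(x,z))$ to $\wt(T')$.
\end{proof}

The next lemma supplies a matching lower bound.

\begin{lm}\label{lem:lower}
Let $T$ be any sorting of a contour cycle of $C$, and let $F$ be the set of edges of $G$ with $b_f(T)>0$. Then every vertex $x$ of degree three in $C$ is joined to a leaf of $C$ by a path in $F$.
\end{lm}
\begin{proof}
Let $K$ be the component of $([n],F)$ containing $x$, and suppose that it contains no leaf of $C$. The tokens in $K$ start at home. None of them ever leaves $K$, since the edges between $K$ and its complement are never crossed backward. Hence no other token ever occupies a vertex of $K$.

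Take a token whose route passes through $x$, entering $K$ by an edge $f$ and leaving it by an edge $f'$. The swap that carries this token across $f$ must also carry it out of $K$, necessarily across $f'$. The other token of that swap crosses $f'$ and then $f$. As these two edges are never crossed backward, its route contains both of them, in the opposite direction. The two routes pass through $x$ along the same edges in opposite directions, contrary to Lemma~\ref{lem:turn}.
\end{proof}

\subsection{Case 2: Cycles containing an interior vertex}

The splitting step of~\cite[Algorithm~2]{FSPM} applies at any vertex of the support that is not a leaf of $G_\pi$.

\begin{lm}\label{lem:split}
Let $\pi$ be a cycle of length $m$, and suppose that some $x\in\supp(\pi)$ is not a leaf of $G_\pi$. Then $\pi=\pi'\pi''$ for two shorter cycles whose lengths add up to $m+1$, and $D(\pi)=D(\pi')+D(\pi'')$.
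\end{lm}
\begin{proof}
Write $\pi=(x\,v_1\cdots v_{m-1})$. The support meets at least two components of $G-x$, so $x$ lies on the $v_t,v_{t+1}$-path for some $1\le t\le m-2$. Take $\pi'=(x\,v_{t+1}\cdots v_{m-1})$ and $\pi''=(x\,v_1\cdots v_t)$.
\end{proof}

\subsection{Case 3: Cycles supported on leaves}

In the remaining case the cycle may wind through the tree many times. Even so, some stretch of it forms a contour cycle.

\begin{lm}\label{lem:extract}
Let $\pi$ be a cycle of length $m\ge3$ whose support is the set of leaves of $G_\pi$. There is a contour cycle $\kappa$ of a subcubic subtree, of length $k\ge3$, such that either $\pi=\kappa$ or the following holds. There is a cycle $\pi'$ of length $m-k+1\ge2$ with $D(\pi)=D(\kappa)+D(\pi')$, and any sorting of $\pi'$ can be inserted into the sorting of $\kappa$ from Lemma~\ref{lem:contour} to give a sorting of $\pi$.
\end{lm}
\begin{proof}
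The routes of $\pi$, taken in cyclic order, form a closed walk in $G_\pi$ that uses every edge in both directions. The walk visits each vertex of $\supp(\pi)$ once, and it turns back at these vertices and nowhere else. Since $m\ge3$, the tree $G_\pi$ has a vertex $z$ of degree at least three. Follow the walk once around, starting and ending at a visit to $z$. Counting both ends, $z$ is visited at least four times.

Let $x$ be the first vertex to be visited for a fourth time, and let $R$ be the part of the walk from the first to the fourth visit to $x$. Then $x\notin\supp(\pi)$, and $R$ visits every other vertex at most three times.

We claim that $R$ crosses no edge twice in the direction away from $x$. Suppose that it does, and let $u$ be the end of that edge farther from $x$. Since $u$ is visited twice, it is not in $\supp(\pi)$, so the walk does not turn back at $u$. After each of the two crossings the walk therefore goes beyond $u$, and it visits $u$ again before returning over the edge. This gives four visits to $u$, a contradiction.

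Let $C$ be the subtree traced by $R$. As $R$ is closed, it crosses each edge of $C$ exactly once in each direction. The degree of a vertex in $C$ is thus the number of arrivals of $R$ at that vertex. So $C$ is subcubic and $x$ has degree three. The leaves of $C$ are the vertices $y_1,\dots,y_k$ of $\supp(\pi)$ met by $R$, listed in order, and they are consecutive in $\pi$. The first and last edges of $R$ are different, so $x$ lies on the $y_k,y_1$-path. Hence the routes of $\kappa=(y_1\cdots y_k)$ make up $R$, and $\kappa$ is a contour cycle of $C$.

If $k=m$, then $\pi=\kappa$. Otherwise write $\pi=(y_1\cdots y_k\;q\cdots p)$, where possibly $q=p$, and put $\pi'=(x\;q\cdots p)$. The vertices $q,\dots,p$ lie outside $C$. By the construction of $R$, the vertex $x$ lies on the $p,y_1$-path and on the $y_k,q$-path, so $D(\pi)=D(\kappa)+D(\pi')$.

To sort $\pi$, begin the sorting of $\kappa$. It moves the token at $y_k$, which is $q$, to $y_1$ one segment at a time, so at some moment this token sits at the node $x$. At that moment insert a sorting of $\pi'$. Its net effect is to send the tokens $q,\dots,p$ home and to put token $y_1$ at $x$. The rest of the sorting of $\kappa$ then sends all remaining tokens home.
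\end{proof}

The three cases combine to give the exact worst-case ratio for each tree.

\begin{thm}\label{thm:mult}
Let $G$ be a tree and let $\lambda=\lambda(G)$. For all positive edge weights and all permutations $\pi$,
\[
\delta(\pi)\le\frac{3\lambda-5}{2\lambda-3}\cdot\frac{D(\pi)}{2},
\]
and a sorting that meets this bound can be found in time $O(n^2)$. For every $G$ there are positive weights and a cycle for which equality holds.
\end{thm}
\begin{proof}
The displacement is additive over disjoint cycles, so we may assume that $\pi$ is a cycle, and we use induction on its length. A transposition costs half of its displacement. A longer cycle is covered by Lemma~\ref{lem:split} or by Lemma~\ref{lem:extract}. In both lemmas the displacements add, and so do the costs of the sortings. The induction hypothesis applies to $\pi'$ and $\pi''$, while Lemma~\ref{lem:contour} applies to $\kappa$ with $\rho(k)\le\rho(\lambda)$. The running time is verified below.

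For equality, take a subcubic subtree $C$ with $\lambda$ leaves and a contour cycle $\kappa$ of $C$. Give each segment total weight one, and give the edges outside $C$ any positive weights. Then $\frac12D(\kappa)=2\lambda-3$. Consider any sorting of $\kappa$, with $F$ as in Lemma~\ref{lem:lower}. The segments contained in $F$ form a forest on the $2\lambda-2$ nodes in which every component contains one of the $\lambda$ leaves. There are therefore at least $\lambda-2$ such segments, and by Lemma~\ref{lem:count} the sorting costs at least $3\lambda-5$.
\end{proof}

\subsection{Computational Complexity}

One application of Lemma~\ref{lem:split} or Lemma~\ref{lem:extract} takes time $O(n)$. For the latter, note that the walk is stopped after at most $3n$ steps, and that in a rooted tree a route can be listed in time proportional to its number of edges. The sorting in Lemma~\ref{lem:contour} also takes time $O(n)$, working from the leaves toward $S$. Both reductions divide the quantity $m-1$ into two positive parts, so a cycle of length $m$ needs fewer than $m$ reductions. The total time is $O(n^2)$. Since $\delta\ge\frac12D$, the approximation ratio is at most $\rho(\lambda)<3/2$, and it is at most $4/3$ on every star.

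\section{General Permutations}\label{sec:gen}

The method of Section~\ref{sec:cycle} pushes a token away from a branching vertex and brings it back once for every contour cycle that needs the vertex. To prove~\eqref{eq:add}, we must instead keep such a token away for as long as its edge is needed, without letting the displaced tokens obstruct the others.

\subsection{Sorting with parked tokens}

Fix a path $P$ in $G$, and root $G$ at an end $r$ of $P$. Let $G_v$ consist of $v$ and its descendants, and for $v\ne r$ let $f_v$ be the edge from $v$ to its parent. Note that a vertex $v\neq r$ lies on $P$ if and only if $f_v$ does.

The following notions refer to the current placement of the tokens. A token is \emph{outbound} for $v$ if it sits in $G_v$ and its home is outside $G_v$. It is \emph{inbound} for $v$ if it sits outside $G_v$ and its home is in $G_v$. Let $N(v)$ be the number of outbound tokens, which is also the number of inbound tokens. We call $v$ \emph{busy} if $N(v)>0$. The root is never busy.

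The algorithm marks some tokens as \emph{parked}, and it maintains the following invariant.
\begin{quote}
Every parked token sits at a proper descendant of its home. The paths from the parked tokens to their homes, called \emph{tethers}, share no edge with each other or with $P$.
\end{quote}
An edge is \emph{free} if it lies neither on $P$ nor on a tether. There are two kinds of moves. In both, $c$ is a child of $v$.

\paragraph{Shove.} Suppose that $f_c$ is free, the token at $v$ is at home or parked, and the token at $c$ is outbound for $c$. Apply $(v\,c)$, and mark the token that moves down as parked.

\paragraph{Exchange.} Suppose that $u\in G_c$, the token at $v$ has its home in $G_u$, and the token at $u$ is outbound for $c$. If the token at $u$ is parked, require also that $N(z)=1$ for every vertex $z$ of the $u,c$-path. Apply $(u\,v)$. A parked token that reaches its home is unmarked.

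\medskip
Thus a parked token may climb over an edge only when it is the last token that has to do so.

\begin{algorithm}
\caption{park-and-sort}\label{alg:park}
\KwIn{A tree $G$, a path $P$ in $G$, and a permutation $\pi$}
\KwOut{A sorting of $\pi$}
Root $G$ at an end of $P$, and leave all tokens unmarked\;
\While{a shove or an exchange is available}{perform one, and output its transposition\;}
\end{algorithm}

\begin{lm}\label{lem:safe}
Algorithm~\ref{alg:park} preserves the invariant and stops after fewer than $n^2$ moves. Each edge is crossed backward at most once, and no edge of $P$ is crossed backward.
\end{lm}
\begin{proof}
In a shove, the rising token is not parked, since $f_c$ is free. The descending token acquires the tether $f_c$, or has $f_c$ added to its tether, so the invariant is preserved. The rising token crosses $f_c$ forward and the descending token crosses it backward. No value of $N$ changes.

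In an exchange, the descending token is not parked, since its home is below $v$. If the rising token is parked, then its home is $v$ or an ancestor of $v$, and its tether loses the edges of the $u,v$-path. Again the invariant is preserved. All crossings are forward, and $N(z)$ drops by one for each $z$ on the $u,c$-path. The other values of $N$ do not change.

Backward crossings therefore occur only in shoves, and a shove across $f_c$ requires that $f_c$ be free and that $N(c)>0$. After the shove, $f_c$ lies on a tether. It becomes free again only in an exchange that lowers $N(c)$ from $1$ to $0$, and $N(c)$ never increases. So there is at most one shove across each edge, and none across an edge of $P$. Finally, there are at most $n-1$ shoves, and each exchange lowers $\sum_vN(v)$, which is initially at most $n(n-1)/2$.
\end{proof}

The main point is that these restrictions never produce a deadlock.

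\begin{lm}\label{lem:progress}
If the invariant holds and no move is available, then every token is at home.
\end{lm}
\begin{proof}
We prove two statements for each vertex $v$, by induction from the leaves. If $v$ is not busy, then all tokens in $G_v$ are at home. If $v$ is busy, then there is a vertex $g(v)\in G_v$ such that:
\begin{enumerate}
\item[(i)] the token at $g(v)$ is outbound for $v$;
\item[(ii)] every token that is inbound for $v$ has its home in $G_{g(v)}$;
\item[(iii)] if the token at $g(v)$ is parked, then $N(z)=1$ for every vertex $z$ of the $g(v),v$-path;
\item[(iv)] if $f_v$ is free, then $g(v)=v$.
\end{enumerate}
The first statement, applied to $r$, is the lemma.

Assume both statements for the children of $v$, and let $t$ be the token at $v$. The home of $t$ is not in $G_c$ for any child $c$. Otherwise $c$ would be busy, and (i)--(iii) would make the exchange between $v$ and $g(c)$ available. If $t$ is outbound for $v$ and not parked, then $v$ is busy and $g(v)=v$ satisfies (i)--(iv).

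So we may assume that $t$ is at home or parked. For every busy child $c$, the edge $f_c$ then lies on $P$ or on a tether, since otherwise (i) and (iv) would make a shove available. We consider the two possibilities in turn.

\paragraph{The token $t$ is at home.}
A tether that contains $f_c$ cannot end at $v$, because token $v$ is not parked. Such a tether also contains $f_v$, and so $v$ is not on $P$. Hence if $v$ is on $P$, a busy child must be the next vertex of $P$. If $v$ is not on $P$, a busy child must lie on the unique tether through $f_v$. In either case $v$ has at most one busy child.

If there is none, then all tokens in $G_v$ are at home and $v$ is not busy. If $c$ is the busy child, then all tokens in $G_v\setminus G_c$ are at home. So $v$ and $c$ have the same outbound tokens and the same inbound tokens, and $N(v)=N(c)>0$. The choice $g(v)=g(c)$ satisfies (i)--(iii). It satisfies (iv) because $f_v$ lies on $P$ or on a tether.

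\paragraph{The token $t$ is parked.}
Now $v$ is busy and $f_v$ lies on the tether of $t$. In particular, (iv) holds and $v$ is not on $P$. For a busy child $c$, the edge $f_c$ lies on a second tether, which cannot contain $f_v$. It is therefore the tether of token $v$. Again there is at most one busy child. If there is none, then $N(v)=1$ and we take $g(v)=v$.

Suppose that $c$ is the busy child. Token $v$ is parked in $G_c$, and the tokens in the subtrees of the other children are at home. The outbound tokens for $v$ are thus those for $c$, with token $v$ replaced by $t$. Hence $N(v)=N(c)$. If this number is $1$, take $g(v)=v$. Otherwise take $g(v)=g(c)$. By (iii) for $c$, the token at $g(c)$ is not parked. This gives (iii) for $v$. It also shows that this token is not $v$, which gives (i). Finally, all tokens with homes in $G_v\setminus G_c$ sit in $G_v$. So every inbound token for $v$ is inbound for $c$, which gives (ii).
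\end{proof}

We can now state the main result.

\begin{thm}\label{thm:add}
For every tree $G$, every path $P$ in $G$ and every permutation $\pi$, one can find in time $O(n^3)$ a sorting $T$ of $\pi$ such that $b_f(T)\le1$ for all edges $f$, and $b_f(T)=0$ for the edges of $P$. Consequently, for all positive edge weights,
\[
\tfrac12D(\pi)\le\delta(\pi)\le\tfrac12D(\pi)+W(G)-\diam(G).
\]
\end{thm}
\begin{proof}
By Lemmas~\ref{lem:safe} and~\ref{lem:progress}, Algorithm~\ref{alg:park} produces such a sorting in fewer than $n^2$ moves. Read as a pass from the leaves to the root, the proof of Lemma~\ref{lem:progress} either finds an available move or shows that all tokens are at home. This pass, and the updating of $N$ and of the tethers, take time $O(n)$. For the inequalities, let $P$ be a path of weight $\diam(G)$ and apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Tightness of the bound}

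When $G$ is a path, Theorem~\ref{thm:add} recovers the equality $\delta=\frac12D$ of~\cite{FM}. When $G$ is a Y-tree, it bounds the gap by the weight of the lightest branch. By Lemma~\ref{lem:lower}, a $3$-cycle on the leaves attains this bound for all weights.

Contour cycles have gap less than $\frac12W(G)$ by Lemma~\ref{lem:contour}, so they cannot show that the coefficient of $W(G)$ is best possible. We therefore repeat a contour cycle many times. (Blocks of tokens rotating around a star are used for a different lower bound in~\cite{Bin}.) The repetition forces a cheap sorting to clear all branching vertices at the same moment.

Let $H$ be a tree with unit weights and at least three leaves, in which all degrees are one or three. Let $(\ell_1\cdots\ell_L)$ be a contour cycle of $H$, and let $I$ be the set of vertices of degree three. For $v\in I$, let $h(v)$ be the distance from $v$ to the nearest leaf of $H$. Form $G$ by attaching $M-1$ new leaves to each $\ell_i$, using edges of arbitrary positive weight. Let $Q_i$ consist of $\ell_i$ and its new neighbors. Let $\pi$ fix $I$ pointwise and map each $Q_i$ onto $Q_{i+1}$, with indices taken modulo $L$.

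\begin{lm}\label{lem:heavy}
If $M$ is large enough in terms of $H$, then $\gamma(\pi)\ge\sum_{v\in I}h(v)$.
\end{lm}
\begin{proof}
Suppose that a sorting $T$ has $\sum_fw(f)b_f(T)<\sum_{v\in I}h(v)$. Below, implied constants depend only on $H$. The edges of $H$ are crossed backward $O(1)$ times in total.

Call a token \emph{irregular} if its home is in $I$, or if it crosses an edge of $H$ backward at some time during $T$. Call a swap irregular if it carries an irregular token across an edge of $H$. All other tokens and swaps are \emph{regular}. There are $O(1)$ irregular tokens. A token that crosses an edge backward $b$ times crosses it at most $2b+1$ times, so there are also $O(1)$ irregular swaps.

A regular token has \emph{type} $i$ if it starts in $Q_i$. It crosses the edges of the $\ell_i,\ell_{i+1}$-path once each and crosses no other edge of $H$. Let $a_i(s)$ be the number of tokens of type $i$ that have left $Q_i$ after $s$ swaps. All but at most $|I|$ of them have already arrived in $Q_{i+1}$. A regular swap brings a token of type $i$ into $Q_{i+1}$ exactly when it takes a token of type $i+1$ out of $Q_{i+1}$. Hence $a_{i+1}(s)=a_i(s)+O(1)$ for all $i$ and $s$, and so
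\begin{equation}\label{eq:step}
a_i(s)=a_1(s)+O(1).
\end{equation}

Over the whole sorting, $a_1$ rises from $0$ to $M-O(1)$, by at most one per swap. So there is a block of consecutive regular swaps during which $a_1$ rises by $\Omega(M)$. For large $M$, it follows from~\eqref{eq:step} that every $a_i$ rises by more than $|I|$ during this block. For each $i$, some token of type $i$ therefore makes its entire trip from $Q_i$ to $Q_{i+1}$ within the block.

We claim that at the start of the block no vertex $v\in I$ holds an irregular token. If one did, no swap of the block would have $v$ as an endpoint. By Lemma~\ref{lem:turn}, $v$ lies on the $\ell_i,\ell_{i+1}$-path for some $i$. A token of type $i$ that makes its trip within the block must then pass over $v$ in a single swap. The other token of that swap is regular and passes over $v$ along the same two edges in the opposite direction. This contradicts Lemma~\ref{lem:turn}.

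At the start of the block, every token $v\in I$ thus sits in one of the sets $Q_i$. It started at home, so it has made backward crossings of total weight at least $h(v)$. Summing over $v\in I$ contradicts the choice of $T$, and Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{thm}\label{thm:tight}
For every $k\ge1$ and $\varepsilon>0$, there are a weighted tree $G$ with $W(G)=3(2^k-1)+\varepsilon$ and a permutation $\pi$ such that
\[
\gamma(\pi)\ge3(2^k-1)-2k\ge W(G)-\diam(G)-\varepsilon.
\]
In particular, there is no constant $c<1$ such that $\gamma(\pi)\le cW(G)$ for all weighted trees and permutations.
\end{thm}
\begin{proof}
In Lemma~\ref{lem:heavy}, let $H$ have all its leaves at distance $k$ from a central vertex, and give the new edges total weight $\varepsilon$. Then $H$ has $3(2^k-1)$ edges and diameter $2k$, and
\[
\sum_{v\in I}h(v)=k+\sum_{j=1}^{k-1}3\cdot2^{j-1}(k-j)=3(2^k-1)-2k.\qedhere
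\]
\end{proof}

The assumption that $G$ is a tree is also needed. Take a circular graph with $n=4k$ unit edges and its shortest-path metric, and let $\pi$ be the rotation by $k$ steps, so that $\frac12D(\pi)=2k^2$. In a sorting, the net clockwise movement of token $i$ is $k(1+4z_i)$ for some integer $z_i$. Every swap moves two tokens by opposite amounts, so $\sum_iz_i=-k$. Since $|1+4z|\ge1-2z$ for all integers $z$, the tokens travel at least $6k^2$ in total. Thus $\delta(\pi)\ge3k^2$, and the gap is at least $k^2=nW(G)/16$.

\subsection{Consequences for rankings}

The two bounds allow the displacement to stand in for the similarity distance with a controlled error. Write $\Gamma=W(G)-\diam(G)$.

\begin{cor}
The following hold for every tree $G$ with positive edge weights.
\begin{enumerate}
\item Given rankings $\sigma_1,\dots,\sigma_k$, let $\mathrm{OPT}=\min_\pi\sum_jd(\pi,\sigma_j)$. One can find in polynomial time a ranking $\hat\pi$ with
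\[
\sum_jd(\hat\pi,\sigma_j)\le\min\{\rho(\lambda(G))\,\mathrm{OPT},\ \mathrm{OPT}+k\Gamma\}.
\]
\item Let $n_f$ be the number of vertices on the smaller side of $f$. The largest distance between two rankings lies between $\sum_fw(f)n_f$ and $\sum_fw(f)n_f+\Gamma$.
\item Let $\mu=n^{-2}\sum_{a,b}\varphi(a,b)$. The mean of $\delta$ over all permutations lies between $n\mu/2$ and $n\mu/2+\Gamma$.
\end{enumerate}
\end{cor}
\begin{proof}
For the first claim, let $\hat\pi$ minimize $\sum_jD(\sigma_j^{-1}\pi)=\sum_v\sum_j\varphi(v,\sigma_j^{-1}(\pi(v)))$. As in~\cite{DKNS,FMT}, this is an assignment problem. Half of the minimum is at most $\mathrm{OPT}$, and Theorems~\ref{thm:mult} and~\ref{thm:add} apply to each $\sigma_j^{-1}\hat\pi$.

For the second claim, we always have $N_f(\pi)\le n_f$. Choose a vertex $c$ such that every component of $G-c$ has at most $n/2$ vertices. List the vertices one component after another, with $c$ last, and shift the list cyclically by $\lfloor n/2\rfloor$. This maps every component into its complement, so $N_f=n_f$ for all $f$. Now apply Theorem~\ref{thm:add}. The third claim follows from the same theorem, because the mean of $D$ is $n\mu$.
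\end{proof}

For unit weights we have $\Gamma<n$. The mean similarity distance is then $(1+o(1))\,n\mu/2$ along any sequence of trees with $\mu\to\infty$, for instance growing trees of bounded degree.

\section{Conclusion}\label{sec:con}

We showed that sorting on a tree never requires more than one wasted swap per edge. The similarity distance therefore exceeds half of the displacement by at most $W(G)-\diam(G)$, and the coefficient of $W(G)$ is best possible. We also determined, for each tree, the largest ratio of these two quantities over all weights and permutations. It depends only on the largest number of leaves of a subcubic subtree.

By Theorem~\ref{thm:mult}, an approximation guarantee below $3/2$ for all trees would have to use a lower bound stronger than $\frac12D$, and we do not know whether such a guarantee is possible. Also, our bound on the number of swaps in Algorithm~\ref{alg:park} is quadratic. It would be interesting to know whether a linear number of swaps is always enough to meet the bound of Theorem~\ref{thm:add}.

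\end{document}
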